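# Value Preservation by Body-Frame Codebooks Is Governed by the Abelianization

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a few motion codes can compose them to reach poses that no single code approximates. We determine how much this is worth for deterministic body-frame dynamics on any connected matrix Lie group. The codebook is fixed and independent of the state, its products are assumed dense, and it need not contain inverses. We prove that the search depth needed for accuracy $\varepsilon$ equals, up to constants and a subpolynomial term, the depth needed in the abelianization of the group. For goal-reaching tasks in which the robot may stay at rest, this gives a two-sided formula for the value error whenever the abelianization is nontrivial. In planar pushing the formula involves only the rotation angles of the codes. At effective horizon $T$, the error is $T^{1/(K+1)+o(1)}$ for almost every codebook of size $K\ge2$. For perfect groups, including spatial rigid motions, every dense codebook has polylogarithmic depth and value error. This is a Solovay–Kitaev theorem that requires neither compactness nor inverses.

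## I. Introduction

Tree search over a learned action codebook lets a robot reuse a small amount of data across many tasks. Sun, Kwon, Riviere, and Murphey [1] solve planar pushing problems in this way with four or eight codes, expressed in the body frame of the object. Their analysis bounds the value error by the error in reconstructing the one-step reachable set, multiplied by a Lipschitz factor and the effective horizon $T=1/(1-\gamma)$.

However, a one-step bound does not account for composition. Two pushes applied in opposite orders give different poses, and longer sequences turn such differences into fine corrections. To understand the tradeoff between codebook size and search depth, one has to answer a different question: *How much value does a given codebook lose when the planner is free to compose its codes?*

We answer this question, asymptotically in $T$, for deterministic body-frame dynamics and goal-reaching rewards. Some coordinates, such as the heading of a planar object, depend only on how often each code is used. They form the abelianization of the pose group. For a codebook whose products are dense, we show that these coordinates are the only source of polynomial difficulty. Our contributions, for dense codebooks in connected matrix Lie groups, are as follows:

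1. We reduce the optimal search depth to an integer approximation problem in the abelianization (Theorem 1).
2. When the abelianization is nontrivial, we determine the value error of each codebook up to constant factors, and its exponent for almost every codebook (Theorem 2 and Corollary 1).
3. When the group is perfect, we prove a polylogarithmic depth bound without inverse actions (Theorem 3).

## II. Preliminaries and Related Work

### A. Body-Frame Action Quantization

Let $G$ be a connected closed group of real matrices, with Lie algebra $\mathfrak g$. Its elements are poses. A compact subgroup $H$, possibly trivial, describes symmetries of the object. Fix a Riemannian distance $d$ on $G$ that is left-invariant and right-$H$-invariant, and write
$$|g|=d(1,g),\qquad B(\tau)=\{g:|g|\le\tau\},\qquad d_H(x,y)=\min_{h\in H}d(x,yh).$$

An action is a displacement $u$ in a set $\mathcal A\subset G$. It moves the pose $x$ to $xu$. By invariance we may start at $x_0=1$.

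**Assumption 1.** The set $\mathcal A$ contains the identity, and every element of $B(1)$ is a product of $n_0$ elements of $\mathcal A$, for some fixed $n_0$.

**Definition 1 (Codebook).** A codebook is a set $S=\{s_1,\dots,s_K\}\subset\mathcal A$. A *word* is a finite, possibly empty, product of codes, with no inverses. The codebook is *dense* if its words are dense in $G$. The quantized system has action set $S\cup\{1\}$, so the robot may always stay at rest.

Density says that every pose can eventually be approximated. It assumes nothing about the rate.

**Related work.** The bound in [1] extends a reachable-set estimate of Rivière, Lathrop, and Chung [2]. Saldi, Linder, and Yüksel [3] obtain rates as the number of actions grows, and Cao and Xie [4] study quantization in behavior cloning. Bicchi, Marigo, and Piccoli [5] ask when quantized reachable sets are dense or discrete. Maneuver automata [6] compose primitives on Lie groups, but retain continuous coasting times. We keep a finite codebook fixed and ask for the rate.

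### B. Approximation by Words

Put $[g,x]=gxg^{-1}x^{-1}$. The lower central series is $G_1=G$, $G_{i+1}=[G,G_i]$, with Lie algebras $\mathfrak g_i$. These subgroups are connected and closed. Indeed, for $i\ge2$ the algebra $\mathfrak g_i$ is the sum of a Levi subalgebra and an ideal of nilpotent matrices, so it is algebraic [7, §7]. The series stabilizes at a subgroup $N$ whose Lie algebra satisfies $[\mathfrak g,\mathfrak n]=\mathfrak n$. The group is *perfect* if $[\mathfrak g,\mathfrak g]=\mathfrak g$.

**Related work.** The Solovay–Kitaev theorem gives polylogarithmic word length in $SU(n)$ when inverses are available [8], and Kuperberg extended it to perfect Lie groups [9]. For compact semisimple groups, inverses can be removed using random-walk estimates [10], [11]. Bouland and Giurgica-Tiron [12] give an efficient inverse-free algorithm for $SU(n)$ and $SL(n,\mathbb C)$.

Lindenstrauss and Varjú [13] study the fine distribution of random rigid motions in dimensions at least three. Drogin and Hernández [14] reach superpolynomially small scales for planar positions under a Diophantine condition. Diophantine properties of nilpotent groups are studied in [15]. Theorem 1 covers all connected matrix groups and makes no arithmetic assumption.

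Our proofs borrow three ideas: the commutator recursion of Solovay and Kitaev, the positive-word identities of Mal'cev and Neumann–Taylor [16], and growth arguments for finite groups due to Babai and Szemerédi [17] and Babai [18].

## III. Value Preservation by Composition

### A. The Depth Law

**Definition 2 (Search depth).** The depth $n(\varepsilon)$ is the least $n$ such that every $g\in B(1)$ satisfies $d_H(w,g)\le\varepsilon$ for some word $w$ of length at most $n$.

**Definition 3 (Abelian depth).** The abelianization of the task is
$$Q=G/(HG_2)\cong\mathbb R^a\times\mathbb T^b,$$
with its flat quotient metric and projection $\pi:G\to Q$. The abelian depth $n_Q(\varepsilon)$ is the least $n$ such that every point of the unit ball of $Q$ is within $\varepsilon$ of a sum
$$\sum_k m_k\pi(s_k),\qquad m_k\in\mathbb Z,\quad \sum_k|m_k|\le n.$$

**Theorem 1 (Depth law).** *Let $S$ be dense. For every $\alpha>0$ there is a constant $C$ such that, for $0<\varepsilon\le1$,*
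$$n_Q(\varepsilon)\le n(\varepsilon)\le C\,n_Q(\varepsilon/C)+C\varepsilon^{-\alpha}.\tag{1}$$

The theorems are proved in the Appendix. Constants may depend on the system and the codebook, but never on $\varepsilon$ or $T$.

If $Q$ is nontrivial, counting sums gives $n_Q(\varepsilon)\ge c\varepsilon^{-1/K}$ for small $\varepsilon$. Taking $\alpha=1/K$ then absorbs the last term of (1). The abelian problem ignores the order of actions and allows them to be reversed, yet it has the same difficulty as the original problem. If $Q$ is a point, the depth is smaller than every power of $1/\varepsilon$.

### B. The Value Law

**Definition 4 (Value error).** A *goal-reaching reward* is a function $r:G\to[0,1]$ that is $1$-Lipschitz for $d_H$ and attains its maximum in $B(1)$. Let $V^*_r$ and $V^S_r$ be the optimal values of $\sum_{t\ge0}\gamma^tr(x_t)$ with action sets $\mathcal A$ and $S\cup\{1\}$. With $T=1/(1-\gamma)$, define
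$$E(T)=\sup_r\,(V^*_r-V^S_r).$$

**Definition 5 (Resonance).** A *character* is a continuous homomorphism $\chi:G\to\{z\in\mathbb C:|z|=1\}$ that is trivial on $H$. Write $\|\chi\|$ for the norm of its derivative at the identity. The resonance of $S$ is
$$R(T)=\sup_{\|\chi\|\ge1}\left(\max_k|\chi(s_k)-1|+\frac{\|\chi\|}{T}\right)^{-1},$$
with $R(T)=0$ when $Q$ is a point.

Resonance is large when some periodic coordinate of moderate frequency is almost unchanged by every code.

**Theorem 2 (Value law).** *Under Assumption 1, the following hold for $T\ge2$.*

1. *Every codebook satisfies $E(T)\ge cR(T)-C$.*
2. *If $S$ is dense and $Q$ is nontrivial, then for all sufficiently large $T$,*
$$cR(T)\le E(T)\le CR(T),\qquad R(T)\ge cT^{(a+b)/(K+b)}.\tag{2}$$
3. *If $S$ is dense and $Q$ is a point, then $E(T)\le C_\alpha T^\alpha$ for every $\alpha>0$.*

**Corollary 1.** *Under Assumption 1, if $Q$ is nontrivial, Haar-almost every dense codebook of size $K$ satisfies*
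$$E(T)=T^{(a+b)/(K+b)+o(1)}.$$

By (2), no dense codebook of the same size has a smaller exponent.

### C. Perfect Groups

**Theorem 3 (Inverse-free Solovay–Kitaev theorem).** *If $G$ is perfect and $S$ is dense, there is a constant $C$ such that $n(\varepsilon)\le(\log(1/\varepsilon))^C$ for all sufficiently small $\varepsilon$. Consequently, $E(T)\le(\log T)^{C+1}$ for all sufficiently large $T$.*

## IV. Examples

We apply the results to idealized versions of the pushing tasks in [1], with exact dynamics and no obstacles.

| Task | $G$, $H$ | $Q$ | Value error | Codebooks |
|---|---|---|---|---|
| Planar translation | $\mathbb R^2$, trivial | $\mathbb R^2$ | $T^{2/K+o(1)}$ | almost every dense one |
| PushT, PushC | $SE(2)$, trivial | circle | $T^{1/(K+1)+o(1)}$ | almost every one, $K\ge2$ |
| PushO | $SE(2)$, $SO(2)$ | point | at most $T^{o(1)}$ | every dense one |
| Spatial pose | $SE(3)$, trivial | point | at most $(\log T)^{O(1)}$ | every dense one |

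**Q1. How restrictive is density in the plane?** Suppose one code rotates about a point $o$ by an irrational multiple of $2\pi$, and another code does not fix $o$. The closure of the words contains every rotation about $o$. Composing the second code with one of these gives a nonzero translation. Its rotated copies and their sums give all translations. Thus almost every planar codebook with $K\ge2$ is dense.

**Q2. Does reachability reconstruction determine the value error?** Let the codes have angles $2\pi\theta_1,\dots,2\pi\theta_K$, and let $H$ be trivial. For every dense planar codebook and large $T$, Theorem 2 gives
$$E(T)\asymp\left[\min_{q\in\mathbb Z,\ q\ge1}\left(\max_k\operatorname{dist}(q\theta_k,\mathbb Z)+\frac qT\right)\right]^{-1}.$$
The translations affect only the constants. If all $\theta_k$ are rational, part 1 of the theorem gives $E(T)\asymp T$. An arbitrarily small generic perturbation changes this to $T^{1/(K+1)+o(1)}$. Since one-step reconstruction error is continuous in the codes, nearly identical reconstruction errors can give different growth rates.

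**Q3. Is the error for PushO always polylogarithmic?** It is not. Part 3 of Theorem 2 is optimal as a statement about all dense codebooks.

**Proposition 1.** *Let $G=SE(2)$, $H=SO(2)$, and $K\ge2$. Suppose $\mathcal A$ satisfies Assumption 1 and has nonempty interior. For every positive function $\omega(T)=T^{o(1)}$, some dense codebook of size $K$ has $\limsup_{T\to\infty}E(T)/\omega(T)=\infty$.*

## V. Discussion

For dense body-frame codebooks, polynomial growth of the value error comes entirely from resonance in the abelianization. This suggests checking a learned codebook for near-rational relations among its abelian coordinates. In planar pushing, the check is a minimization over one integer.

The results are asymptotic, and their constants are not uniform over codebooks. They do not predict success rates at a particular small search depth. Noise, obstacles, and decoders that depend on the state beyond the change of frame are outside the model. Theorem 3 proves that short words exist, but does not give an efficient algorithm for finding them.

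## APPENDIX

We use two classical results.

- **Steinitz lemma [19].** Vectors in $\mathbb R^m$ of norm at most $M$ that sum to zero can be ordered so that every partial sum has norm at most $mM$.
- **Transference [20].** If a lattice of full rank in a $J$-dimensional Euclidean space has covering radius $\mu$, its dual contains a nonzero vector of norm at most $J/(2\mu)$.

### A. Proof of the depth law

Throughout this part $S$ is dense. The symbol $C_0$ denotes constants independent of the tolerance $\rho\in(0,1]$, and $C_\rho$ denotes constants that may depend on it.

**Lemma 1 (Padding).** *Every $g\in G$ is within $\rho$ of a word of length at most $C_0|g|+C_\rho$.*

*Proof.* By compactness, finitely many words approximate all of $B(1)$ within $1/2$. While the current word is at distance more than one from $g$, append one of these to follow a minimizing geodesic for unit length. The distance decreases by at least $1/2$. Finish with a word from a finite $\rho$-net of $B(1)$. ∎

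A *switch* is an element $x=w'w^{-1}$, where $w,w'$ are words. Its *cost* $\ell(x)$ is the least possible length of the longer word. The inverse of a switch is a switch of the same cost. A planner cannot execute $x$ directly, but it can choose between $w$ and $w'$.

**Lemma 2 (Operations on switches).**

*(i) Given switches $x_1,\dots,x_m$, there are $h_1,\dots,h_{m+1}\in B(\rho)$ such that, for every $\sigma\in\{0,1\}^m$,*
$$\left(\prod_{t=1}^m h_tx_t^{\sigma_t}h_t^{-1}\right)h_{m+1}\tag{3}$$
*is a word of length at most $C_0\sum_t\ell(x_t)+C_\rho m$. In particular, $\prod_t h_tx_th_t^{-1}$ is a switch of at most this cost.*

*(ii) If $x=w'w^{-1}$ and $p$ is any word, then $[wp,x]$ is a switch. For every $g\in G$ there is $g'$ within $\rho$ of $g$ such that $[g',x]$ is a switch of cost at most $C_0(\ell(x)+|g|)+C_\rho$.*

*Proof.* (i) Write $x_t=w_t'w_t^{-1}$ with least cost, and set $h_1=1$. Use Lemma 1 to choose words $p_t$ successively so that $h_{t+1}=h_tw_tp_t\in B(\rho)$. At position $t$, execute $w_tp_t$ if $\sigma_t=0$ and $w_t'p_t$ otherwise. This factor equals $x_t^{\sigma_t}h_t^{-1}h_{t+1}$, so the product is (3). For the last claim, compare the all-one and all-zero choices.

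(ii) We have
$$(wpw')(w'pw)^{-1}=[wp,x].$$
Choose $p$ by Lemma 1 so that $wp$ is within $\rho$ of $g$. ∎

Let $L_i=G_i/G_{i+1}$. This is a connected abelian Lie group, written additively, on which conjugation by $G$ acts trivially. A bar denotes a class in $L_i$.

**Lemma 3 (Switches in each layer).** *The switches lying in $G_i$ are dense in $G_i$. Their classes form a subgroup of $L_i$.*

*Proof.* The second claim follows from Lemma 2(i). Letting $\rho\to0$ in the same statement shows that the closure of the switches in $G_i$ is a subgroup. For $i=1$, it contains every word and hence equals $G$. If density holds for $G_i$, Lemma 2(ii) shows that the closure for $G_{i+1}$ contains $[g,x]$ for all $g\in G$ and $x\in G_i$. These elements generate $G_{i+1}$. ∎

Formula (3) leads to the following procedure. Fix a list of switches, and let each entry be conjugated by an arbitrary known element of $B(\rho)$. Start with a *residual* $y$ and scan the list from left to right. At a conjugated entry $x$, either skip it or replace $y$ by $x^{-1}y$. The list *reduces $y$ into a set with tolerance $\rho$* if, whatever the conjugations, some choices leave the final residual in that set.

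**Lemma 4 (Removing one layer).** *Let $D\subset G_i$ be a finite set of switches and let $\Omega\subset G_i$ be compact. There are a finite list $F$ of switches, a tolerance $\rho>0$, and a compact set $\Omega'\subset G_{i+1}$ with the following property for every $n$. If $y\in\Omega$ and $\bar y$ is a sum of at most $n$ classes from $D$, then $n$ consecutive copies of $F$ reduce $y$ into $\Omega'$.*

*Proof.* Write $L_i$ as a vector space times a torus. Apply the Steinitz lemma to the vector components of the summands and of $-\bar y$, then delete $-\bar y$ from the ordering. The differences between $\bar y$ and the partial sums now lie in a compact set independent of $n$ and $y$.

Choose a compact $Y\subset G_i$ that contains $\Omega$ and whose image contains this set. Let $Y'$ be a compact neighborhood of $Y$ in $G_i$. We keep the residual in $Y'$ after each copy of $F$.

Applying the next summand from $D$ gives a residual $y_1$ in a fixed compact set, with $\bar y_1$ in the image of $Y$. Hence $u^{-1}y_1\in Y$ for some $u$ in a fixed compact subset of $G_{i+1}$. By Lemma 3, that subset has arbitrarily fine finite nets of switches in $G_{i+1}$. By uniform continuity, we can choose one such net $D'$ and a tolerance $\rho$ so that a conjugated entry of $D'$ always returns the residual to $Y'$. This correction does not change its class in $L_i$.

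Let $F$ list $D$ followed by $D'$. Once all summands are used, the residual has class zero, so it lies in $\Omega'=Y'\cap G_{i+1}$. ∎

**Lemma 5 (The stable subgroup).** *Let $\Omega\subset N$ be compact and let $\alpha>0$. There are $C$ and $\rho>0$ such that, for each $\varepsilon\in(0,1]$, one list reduces every element of $\Omega$ into $B(C\varepsilon)$ with tolerance $\rho$. Its total cost and number of entries are at most $C\varepsilon^{-\alpha}$.*

*Proof.* We may assume $p=\dim\mathfrak n>0$. Fix an orthonormal basis $e_1,\dots,e_p$ of $\mathfrak n$. A *frame at scale $\delta$* consists of switches
$$\exp(\delta Z_1),\dots,\exp(\delta Z_p),\qquad Z_l\in\mathfrak n,\quad |Z_l-e_l|\le\frac1{2p}.$$
The matrix with columns $Z_l$ has an inverse of norm at most two. Let $\eta>0$ be small. The implied constants below are independent of $\eta$ and $\delta$.

*Constructing frames.* Lemma 3 gives a frame at scale $\eta$. Suppose we have one at scale $\delta\le\eta$, with costs at most $\ell$. Since $[\mathfrak g,\mathfrak n]=\mathfrak n$, we can write
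$$e_k=\sum_{l=1}^p[X_{kl},Z_l],\qquad X_{kl}\in\mathfrak g,\quad |X_{kl}|=O(1).$$
Apply Lemma 2(ii) to $g=\exp(\eta X_{kl})$ and $x=\exp(\delta Z_l)$, with tolerance $\eta^2$. Then $\operatorname{Ad}(g')=I+\eta\operatorname{ad}X_{kl}+O(\eta^2)$, and the Baker–Campbell–Hausdorff formula gives
$$[g',x]=\exp\big(\eta\delta[X_{kl},Z_l]+O(\eta^2\delta+\eta\delta^2)\big).$$
Multiply over $l$ using Lemma 2(i), with the same tolerance. The result is a switch in $N$ of the form $\exp(\eta\delta(e_k+O(\eta)))$.

For small $\eta$, these switches form a frame at scale $\eta\delta$. Their costs are at most $M\ell+C_\eta$, where $M\ge2$ is independent of $\eta$. Thus frames at scale $\eta^j$ cost at most $C_\eta M^j$. Fix $\eta$ small enough that also $M\le\eta^{-\alpha}$.

*Using frames.* Begin the list with finitely many switches in $N$ that reduce $\Omega$ into $\{\exp Y:Y\in\mathfrak n,\ |Y|\le\eta^2\}$. Lemma 3 provides these for a sufficiently small tolerance $\rho\le\eta^2$.

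Suppose the residual is $\exp Y$, where $|Y|\le(p+1)\delta$ and $\delta=\eta^j\le\eta^2$. Expand $Y=\eta\delta\sum_l c_lZ_l$ in the frame at scale $\eta\delta$. Then $|c_l|\le2(p+1)/\eta$. Rounding the $c_l$ to integers changes the sum by at most $p\eta\delta$.

Append $\lceil2(p+1)/\eta\rceil$ copies of each frame element and of its inverse to the list. These entries do not depend on $Y$. Select entries according to the rounded coefficients. Their logarithms have total norm $O(\delta)$, so conjugation contributes an error $O(\eta^2\delta)$ and multiplication contributes $O(\delta^2)$. If $\eta$ was chosen small enough, the new residual has logarithm of norm at most
$$p\eta\delta+O(\eta^2\delta)\le(p+1)\eta\delta.$$

Stop at the first $j\ge2$ with $\eta^j\le\varepsilon$. The total cost and number of entries are at most $C_\eta M^j\le C\varepsilon^{-\alpha}$. ∎

**Proof of Theorem 1.** Projection to $Q$ gives the lower bound. For the upper bound, put $n=n_Q(\varepsilon)+1$.

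*Step 1: approximation in each layer.* Any fixed compact subset of $Q$ is covered by finitely many translates of the unit ball by images of words. Its points are therefore within $\varepsilon$ of sums of at most $Cn$ elements $\pm\pi(s_k)$. Set $D_1=S\cup S^{-1}$.

The commutator induces a bi-additive map
$$\beta:L_1\times L_i\to L_{i+1}.$$
For $h\in H$, the action of $\operatorname{Ad}(h)$ on $\mathfrak g_i/\mathfrak g_{i+2}$ is unipotent and lies in a compact group. It is therefore trivial. Hence $\beta(\bar h,\cdot)=0$, and $\beta$ descends to $Q\times L_i$.

By Lemma 3, choose switches $x_j=\exp X_j\in G_i$ whose logarithms project to a basis of $\mathfrak g_i/\mathfrak g_{i+1}$. Consider the homomorphism
$$(q_j)_j\longmapsto\sum_j\beta(q_j,\bar x_j)$$
from a power of $Q$ to $L_{i+1}$. Its derivative is induced by $(Y_j)_j\mapsto\sum_j[Y_j,X_j]$, which is surjective. The homomorphism is thus surjective, open, and Lipschitz, and compact sets lift to compact sets. It follows that each point of a fixed compact subset of $L_{i+1}$ is within $C\varepsilon$ of a sum of at most $Cn$ elements $\pm\beta(\pi(s_k),\bar x_j)$.

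These elements are exactly classes of switches. To see this, write $x_j=w'w^{-1}$. Both $[ws_k,x_j]$ and $[w,x_j]$ are switches by Lemma 2(ii), and Lemma 3 allows us to subtract their classes. Choose a finite set $D_{i+1}$ of switches representing them.

*Step 2: one list for all goals.* Start with the compact set $\Omega_1=B(1)HB(1)$. For each layer with $G_i\ne N$, apply Lemma 4 to $D_i$ and a sufficiently large compact neighborhood of $\Omega_i$ in $G_i$. This gives a list $F_i$ and a compact set $\Omega_{i+1}\subset G_{i+1}$, both independent of $\varepsilon$.

Concatenate $Cn$ copies of each $F_i$, in order of $i$. Finish with the list of Lemma 5 for the last compact set, which lies in $N$. Apply Lemma 2(i) with the smallest of the tolerances. Every word (3) then has length at most $Cn+C\varepsilon^{-\alpha}$. Its final factor $h_*=h_{m+1}\in B(1)$ does not depend on the choices.

*Step 3: choosing the entries.* Let $g\in B(1)$. By Step 1 and the definition of $Q$, we can choose $h\in H$ so that the class of
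$$y=ghh_*^{-1}\in\Omega_1$$
in $L_1$ is within $C\varepsilon$ of a sum of at most $Cn$ classes from $D_1$.

At layer $i$, write the current element of $\Omega_i$ as $y'\nu_i$, where $\nu_i\in G_i$, $|\nu_i|\le C\varepsilon$, and the class of $y'$ is exactly a sum of at most $Cn$ classes from $D_i$. Use Lemma 4 to reduce $y'$ into $\Omega_{i+1}$. All reductions multiply on the left, so the boundedly many factors $\nu_i$ simply accumulate on the right.

After Lemma 5, the selected product $z$ satisfies $|z^{-1}y|\le C\varepsilon$. Since $h_*$ is bounded,
$$d(zh_*,gh)=|h_*^{-1}(z^{-1}y)h_*|\le C\varepsilon.$$
The element $zh_*$ is a word of the required length. Rescaling $\varepsilon$ proves (1). ∎

### B. Proof of the value law

For every $\varepsilon>0$,
$$E(T)\le n(\varepsilon)+T\varepsilon.\tag{4}$$
Indeed, $V_r^*\le T\max r$, while the quantized planner can move within $\varepsilon$ of a maximizer and stay there. Part 3 of Theorem 2 follows from (1) and (4) with $\varepsilon=1/T$.

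**Proof of part 1.** Fix a character with $\|\chi\|\ge1$, and put $\delta=\max_k|\chi(s_k)-1|$. Following the direction of steepest change gives $g\in B(1)$ with $\chi(g)=e^{i}$, so $|\chi(g)-1|>3/4$. Take
$$r(x)=\max\{0,1-d_H(x,g)\}.$$
Assumption 1 gives $V_r^*\ge T-n_0$. The return of a quantized trajectory falls short of $T$ by
$$\sum_{t\ge0}\gamma^t\min\{1,d_H(x_t,g)\},\tag{5}$$
and $\gamma^t\ge1/4$ for $t\le T$.

Call a step a *move* if its action is outside $H$. A move changes the pose by at least a fixed positive amount in $d_H$. One of its endpoints is therefore a fixed positive distance from $g$. If the first $\lfloor T\rfloor$ steps contain more than $1/(4\delta)$ moves, (5) is at least $c/\delta$.

Otherwise, and always when $\delta=0$, we have $|\chi(x_t)-1|\le1/4$ for all $t\le T$. Then $d_H(x_t,g)\ge1/(2\|\chi\|)$, so (5) is at least $T/(8\|\chi\|)$.

In both cases, (5) is at least $c/(\delta+\|\chi\|/T)$. Take the supremum over $\chi$. ∎

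**Proof of part 2.** Write $Q=\mathbb R^{a+b}/\Lambda$, where $\Lambda$ is discrete of rank $b$. Set $J=K+b$. Let $v_1,\dots,v_K$ lift the $\pi(s_k)$, and let $v_{K+1},\dots,v_J$ be a basis of $\Lambda$. By density, the matrix $V$ with these columns is surjective. Give $\mathbb R^J$ the Euclidean norm
$$\|x\|_T^2=|x|^2+T^2|Vx|^2,$$
and let $\mu$ be the covering radius of $\mathbb Z^J$. The unit ball has volume at most $CT^{-(a+b)}$, so
$$\mu\ge cT^{(a+b)/J}.\tag{6}$$

Each point of the unit ball of $Q$ has a lift $Vx$ with $|x|\le C$. Choosing $m\in\mathbb Z^J$ with $\|m-x\|_T\le\mu$ shows that $n_Q(\mu/T)\le C\mu$. Apply (1) with $\alpha=(a+b)/J$, and then (4), at an accuracy equal to a sufficiently large constant times $\mu/T$. Together with (6), this gives
$$E(T)\le C\mu.\tag{7}$$
If that accuracy exceeds one, (7) follows from $E(T)\le T$.

It remains to bound $\mu$ by the resonance. The square of the dual norm of $q$ is
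$$\min_\xi\big(|q-V^{\mathsf T}\xi|^2+|\xi|^2/T^2\big).$$
Put $\delta=J/(2\mu)$, which tends to zero by (6). Transference gives a nonzero $q\in\mathbb Z^J$ and a vector $\xi$ such that
$$|q-V^{\mathsf T}\xi|\le\delta,\qquad|\xi|\le\delta T.$$
For large $T$, the first inequality forces $|\xi|\ge c$. Change $\xi$ by $O(\delta)$ so that $\langle\xi,v_j\rangle=q_j$ for all $j>K$. The function $\exp(2\pi i\langle\xi,\cdot\rangle)$ now descends to $Q$ and defines a character with
$$c\le\|\chi\|\le C\delta T,\qquad \max_k|\chi(s_k)-1|\le C\delta.$$
A bounded power of $\chi$ has norm at least one and satisfies the same upper bounds. Thus $R(T)\ge c\mu$. Combining this with (6), (7), and part 1 proves (2). ∎

**Proof of Corollary 1.** Density forces $K>a$. For almost every codebook, $v_1,\dots,v_a$ and the basis of $\Lambda$ form a basis of $\mathbb R^{a+b}$. Let the rows of $\Theta$ be the coordinates of the other $K-a$ lifts in this basis.

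Fix $\zeta>(a+b)/(K-a)$. For nonzero $q\in\mathbb Z^{a+b}$, the matrices modulo one with $\operatorname{dist}(\Theta q,\mathbb Z^{K-a})\le|q|^{-\zeta}$ have measure $O(|q|^{-\zeta(K-a)})$. This is summable. By Borel–Cantelli and Fubini, almost every codebook satisfies
$$\operatorname{dist}(\Theta q,\mathbb Z^{K-a})\ge c|q|^{-\zeta}\qquad(q\ne0).$$

Suppose $\|\chi\|\ge1$ and $\delta=\max_k|\chi(s_k)-1|$ is sufficiently small. In the dual basis, the frequency of $\chi$ is within $C\delta$ of a nonzero integer vector $q$, with $|q|\asymp\|\chi\|$. Also $\operatorname{dist}(\Theta q,\mathbb Z^{K-a})\le C\delta$. Hence
$$\delta+\|\chi\|/T\ge c(|q|^{-\zeta}+|q|/T)\ge cT^{-\zeta/(1+\zeta)}.$$
The other characters contribute $O(1)$ to $R(T)$. Let $\zeta$ decrease to $(a+b)/(K-a)$ along a sequence, and use (2). ∎

**Proof of Proposition 1.** Work in the open set of codebooks whose codes lie in $\operatorname{int}\mathcal A\setminus H$. If all angles are rational multiples of $2\pi$, the generated group has a finitely generated translation subgroup of finite index. Words of length at most $n$ then reach at most $Cn^m$ positions, for some $m$.

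Some goal in the unit ball is at distance at least $cn^{-m/2}$ from all these positions. Counting moves as in part 1 gives
$$E(T)\ge c\min\{n,Tn^{-m/2}\}-n_0.$$
Thus $E(T)$ grows at least as a positive power of $T$ for these codebooks.

For fixed $T$ and $r$, the value $V_r^S$ is continuous in $S$, being a uniform limit of finite-horizon values. Hence $E(T)$ is lower semicontinuous in $S$. For each integer $j$, the codebooks with $E(T)>j\omega(T)$ for some $T\ge j$ therefore form an open dense set. The codebooks satisfying the criterion in Q1 form a residual set. Baire's theorem gives a codebook in all these sets. ∎

### C. Proof of the inverse-free Solovay–Kitaev theorem

It suffices to treat trivial $H$. A perfect connected Lie group is unimodular. Write $\operatorname{vol}$ for its Haar measure. For small $\varepsilon$, set
$$\lambda=\log(1/\varepsilon),\qquad D=\lceil\lambda^{C_1}\rceil,\qquad \kappa=\frac1{D\lambda^2},\qquad U=B(\kappa/2),$$
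where $C_1$ is fixed in Step 1. By Theorem 1 with $\alpha=1/3$, there is a finite set $X\subset B(\kappa)$ of words, each of length at most $C/\kappa$, that approximates $U$ within $\kappa^3$.

*Step 1: approximation with inverses.* Every element of $U$ is within $\varepsilon^2$ of a product of at most $D$ elements of $X\cup X^{-1}$. This is the usual recursion, which we recall.

Suppose accuracy $\delta\le\kappa^3$ is available throughout $U$. Write the error of an approximation as $\exp Z$. Perfectness gives
$$Z=\sum_{l=1}^{\dim\mathfrak g}[Y_l,Y_l'],\qquad |Y_l|,|Y_l'|\le C\sqrt\delta\le\kappa/2.$$
Approximate each $\exp Y_l$ and $\exp Y_l'$ within $\delta$, and append their commutators. The error becomes $O(\delta^{3/2})\le\delta^{5/4}$, while the length is multiplied by at most $4\dim\mathfrak g+1$. After $O(\log\lambda)$ rounds, the error is at most $\varepsilon^2$. The constants are independent of $\kappa$, so they determine $C_1$.

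*Step 2: growth without inverses.* Choose $C_2$ so that $wB(\varepsilon^2)w^{-1}\subset B(C_2\varepsilon^2)$ for all $w\in B(1)$. We maintain a finite set $W$ of words and its thickening $P=B(\tau)W$, starting from $W=\{1\}$ and $\tau=\varepsilon$. Perform either of these operations for as long as possible:

- If $\operatorname{vol}(Px\setminus P)\ge\operatorname{vol}(P)/(100D)$ for some $x\in X$, replace $W$ by $W\cup Wx$.
- If $\operatorname{vol}(B(\tau+C_2\varepsilon^2)W)\ge1.01\operatorname{vol}(P)$, increase $\tau$ by $C_2\varepsilon^2$.

During the first $D\lambda^2$ operations, $W\subset B(1)$ and $\tau\le2\varepsilon$, so the volume stays bounded. It starts above $c\varepsilon^{\dim G}$ and grows by a factor at least $1+1/(100D)$ each time. The process therefore stops within $CD\lambda<D\lambda^2$ operations. Every word in $W$ has length at most $CD\lambda/\kappa$.

At termination, invariance of Haar measure gives
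$$\operatorname{vol}(P\triangle Px)\le\frac{\operatorname{vol}(P)}{50D}\qquad(x\in X\cup X^{-1}).$$
For $u\in B(\varepsilon^2)$, we have $Pu\subset B(\tau+C_2\varepsilon^2)W$, and hence $\operatorname{vol}(P\triangle Pu)\le\operatorname{vol}(P)/50$. Step 1 and the triangle inequality now give
$$\operatorname{vol}(P\triangle Py)\le\operatorname{vol}(P)/25\qquad(y\in U).$$
Averaging over $y$ and applying Fubini, we find $p\in P$ such that
$$\operatorname{vol}(U\cap p^{-1}P)\ge0.9\operatorname{vol}(U).$$

*Step 3: covering.* Apply the same construction to $S^{-1}$ and invert the result. This gives a set $W'\subset B(1)$ of words in $S$ with the same length bound, a set $P'=W'B(\tau')$ with $\tau'\le2\varepsilon$, and $p'\in P'$ such that
$$\operatorname{vol}(U\cap P'p'^{-1})\ge0.9\operatorname{vol}(U).$$

For a small constant $c$ and every $z\in B(c\kappa)$, we have $\operatorname{vol}(U\cup zU)<1.8\operatorname{vol}(U)$. The sets $U\cap p^{-1}P$ and $z(U\cap P'p'^{-1})^{-1}$ must therefore intersect. It follows that
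$$pB(c\kappa)p'\subset PP'\subset B(2\varepsilon)\,WW'\,B(2\varepsilon).$$

Let $g\in B(1)$. Since $p$ and $p'$ are bounded, Lemma 1 and Theorem 1 give a word $u$ of length at most $C/\kappa$ with $u^{-1}g\in pB(c\kappa)p'$. Since $W$ and $W'$ are bounded, the last inclusion gives $w\in W$ and $w'\in W'$ with $d(uww',g)\le C\varepsilon$.

This word has length at most $CD\lambda/\kappa=\lambda^{O(1)}$. Rescaling $\varepsilon$ proves the depth bound in Theorem 3. The value bound follows from (4) with $\varepsilon=1/T$. ∎
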